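# Transfer from Very Small Noisy Tasks with Overlapping Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We study what a learner can gain from many source tasks that each supply very few examples, under arbitrary label noise. We assume that every task's input distribution is at most $\kappa$ times a common unknown distribution. The learner must come within $\epsilon$ of the best class of VC-dimension $d$ inside an ambient class of finite VC-dimension.

Given enough sources, two examples from each make the target sample size independent of the ambient class, and $2d$ examples from each make it polynomial in $d$, $\kappa$ and $1/\epsilon$. With order $d\log(\kappa/\epsilon)$ examples per source and small $\epsilon$, the optimal worst-case target sample size is $\kappa d/\epsilon^4$, up to logarithmic factors. No fixed number of examples per source lowers the exponent 4. The learner need not know which sources are related.

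If the tasks are exact transforms of one another under a known commutative group that preserves the input distribution, and orbits have VC-dimension at most $d$, then $\tilde O(d)$ examples per source and $\tilde O(d^2/\epsilon^2)$ target examples suffice. All guarantees are statistical, and our learners use a number of sources that is at least exponential in $d$.

## 1. Introduction

We analyze multi-task learning when the source tasks are numerous, noisy, and individually too small to learn. We give a learning paradigm for this regime, together with lower bounds that hold for every learner.

The question comes from the hierarchical multi-task framework of [10]. That work notes that the bound of Ben-David and Borbely [5] needs a large sample from every task, and seeks a way to benefit from tasks with very few examples. It pools a group of related tasks into one unified task, and analyzes pooling under two assumptions, transformation-independence and optimality-preservation. It also stresses that the related groups may not be known in advance. We pool *tuples* of examples instead of single examples. This needs neither assumption, nor knowledge of the groups. It does need the input distributions to overlap.

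To our knowledge, existing agnostic guarantees for general classes need source tasks whose size grows polynomially in $1/\epsilon$ [1, 4, 5, 14]. For task-specific classes of VC-dimension $d$, Aliakbarpour et al. [1] use $O((d+\log(1/\epsilon))/\epsilon^2)$ examples per source, with no overlap assumption. Sources of bounded size are known to suffice in realizable settings. This is shown for halfspaces over linear representations in [1], characterized for ERM over finite families by Alon et al. [2], and shown for priors under a common input distribution by Yang et al. [18]. Small noisy tasks have been treated in parametric models such as mixed linear regression [11].

Let $k$ be the number of examples per source, and let $m^*$ be the number of target examples needed when sources are plentiful (Definition 2). Under overlap $\kappa$ and for small $\epsilon$, we prove the following.

| Examples per source | Target examples $m^*$ |
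|---|---|
| $k=1$ | unbounded |
| fixed even $k$ | exponent of $1/\epsilon$ between $\max\{4,(d-2)/k\}$ and $4+2d/k$ |
| $k=2d$ | $O(\kappa^2d/\epsilon^5)$ |
| $k=2\lceil d\ln(120\kappa/\epsilon)\rceil$ | $\kappa d/\epsilon^4$, up to factors polylogarithmic in $\kappa/\epsilon$ |

Thus order $d$ examples per source are necessary and sufficient to keep the exponent of $1/\epsilon$ below an absolute constant. For benchmark classes of at most $2^d$ hypotheses, $\kappa=1$ and $k=2d$, the answer is $\Theta(d/\epsilon^4)$ with no logarithmic gap. A learner that is told the benchmark class needs only $O(d/\epsilon^2)$ target examples, so the fourth power is the price of small sources.

Several of our tools are known. The upper bound rests on the dual Sudakov inequality [16], proved by the Gaussian shift argument presented in [12]. Diakonikolas and Kane [7] earlier used low-order moments to obtain small covers in parametric latent variable models. The lower bounds use moment matching, as in [8, 13]. The result for commutative groups uses Chang's lemma [6] and the shift-invariant moments familiar from multi-reference alignment [3].

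Section 2 describes the setting. Section 3 presents the paradigm and applies it to unknown groups of tasks. Section 4 proves the lower bounds. Section 5 treats exactly related tasks under commuting transformations. Two standard estimates are proved in the appendix.

## 2. Multi-Task Setting

### 2.1. Background

A task is a distribution $P$ over $\mathcal X\times\{\pm1\}$, with input distribution $P_{\mathcal X}$. We write $Er^P(h)=P(h(x)\ne b)$ and $Er^P(C)=\inf_{h\in C}Er^P(h)$. The ambient class $\mathbb H$ has finite VC-dimension $D\ge1$. Throughout, $d\ge1$ and $0<\epsilon<1/2$, and the usual measurability conventions apply.

The learner receives $k$ independent examples $(x_{i1},b_{i1}),\dots,(x_{ik},b_{ik})$ from each of $n$ source tasks $P_1,\dots,P_n$. We treat two scenarios together:

- As in [4], the sources are drawn independently from a distribution $Q$ over tasks, called the environment.
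- As in [5, 10], the sources are fixed, and $Q$ denotes the uniform distribution over them.

We use the following consequence of Haussler's packing bound [9]. If $C$ has VC-dimension at most $d$, $\pi$ is a distribution on $\mathcal X$ and $0<\beta\le1$, then there is $C'\subseteq C$ with

$$|C'|\le(30/\beta)^d,\qquad \min_{h'\in C'}\pi(h\ne h')\le\beta\quad\text{for all }h\in C.\tag{1}$$

### 2.2. Overlap and Target Complexity

**Definition 1** $Q$ has *overlap* $\kappa\ge1$ if there is a distribution $\pi$ on $\mathcal X$ such that $P_{\mathcal X}\le\kappa\pi$ for every task $P$ of $Q$.

The learner does not know $\pi$, and the labels are unrestricted. A shared input distribution corresponds to $\kappa=1$.

**Definition 2** The *target complexity* $m^*(k,d,\kappa,\epsilon)$ is the least $m$ with the following property. For every $\mathbb H$ of finite VC-dimension there are $n$ and a learner which, given $k$ examples from each of $n$ sources drawn from $Q$ and $m$ examples from a new task $P\sim Q$, outputs $\hat h$ with

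$$\mathbb E\,Er^P(\hat h)\le\mathbb E_{P\sim Q}\,Er^P(C)+\epsilon .$$

This must hold for every $Q$ of overlap $\kappa$ and every $C\subseteq\mathbb H$ of VC-dimension at most $d$. The learner may be randomized and may output any classifier.

The number of sources may depend on $\mathbb H$, but $m^*$ may not. We first observe that single examples do not suffice.

**Lemma 1** $m^*(1,d,\kappa,\epsilon)=\infty$.

**Proof** Let the inputs be uniform on $r$ points, let $\mathbb H$ contain all labelings, and draw $h\in\mathbb H$ uniformly. Let $Q$ be uniform on the two noise-free tasks labeled by $h$ and $-h$. The class $\{h,-h\}$ has VC-dimension 1 and error 0. With one example per source, the source data are independent of $h$. Every learner therefore has expected error at least $(1-m/r)/2$, which exceeds $\epsilon$ for large $r$. □

## 3. Learning Paradigm and Generalization Analysis

In this section $k$ is even. We use the sources to decide whether two hypotheses have nearly the same error on nearly all tasks. We then keep one hypothesis from each such cluster and let the target choose among them.

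### 3.1. Pooling Tuples

Let $\ell_h(x,b)=\mathbf 1\{h(x)\ne b\}$.

**Definition 3** For $h,f\in\mathbb H$ let

$$R(h,f)=\mathbb E_{P\sim Q}\big(Er^P(h)-Er^P(f)\big)^k,\qquad 
\hat R(h,f)=\frac1n\sum_{i=1}^n\prod_{j=1}^k(\ell_h-\ell_f)(x_{ij},b_{ij}).$$

In both scenarios the $n$ blocks of examples are independent and $\mathbb E\hat R=R$. The unified task of [10] is $\frac1n\sum_iP_i$, whereas $\hat R$ estimates an expectation under $\frac1n\sum_iP_i^{\otimes k}$.

**Definition 4** Given $\tau\in(0,1)$, *List-ERM* performs these steps:

1. Set $\mathcal L=\emptyset$.
2. While some $h\in\mathbb H$ satisfies $\hat R(h,f)>\tau^k/2$ for all $f\in\mathcal L$, add such an $h$ to $\mathcal L$.
3. Output the member of $\mathcal L$ with the least empirical error on the target sample.

Step 2 terminates, because $\hat R(h,f)=0$ whenever $h$ and $f$ agree on all the source inputs.

### 3.2. Size of the List

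The next bound does not involve $\mathbb H$.

**Lemma 2** Suppose $Q$ has overlap $\kappa$. If $f_1,\dots,f_N$ satisfy $R(f_i,f_j)>(\tau/2)^k$ for all $i\ne j$, then $N\le2\exp(2k\kappa/\tau^2)$.

**Proof** We work in $L_2(\pi)$, where every classifier has norm 1. Put

$$\eta_P(x)=\tfrac12\,\mathbb E_P[b\mid x]\,\frac{dP_{\mathcal X}}{d\pi}(x).$$

Then $Er^P(h)=\frac12-\langle h,\eta_P\rangle$ and $\|\eta_P\|_2^2\le\kappa/4$. On the Euclidean space $V=\operatorname{span}(f_1,\dots,f_N)$ define the seminorm

$$\|v\|_Q=\big(\mathbb E_{P\sim Q}\langle v,\eta_P\rangle^k\big)^{1/k}.$$

By assumption, $\|f_i-f_j\|_Q>\tau/2$ for $i\ne j$.

Let $g$ be a standard Gaussian vector in $V$, and let $a=\sqrt{k\kappa}/2$. Each $\langle g,\eta_P\rangle$ has variance at most $\kappa/4$, so

$$\mathbb E\|g\|_Q^k\le(k-1)!!\,(\kappa/4)^{k/2}\le a^k/2 .$$

The symmetric set $U=\{v:\|v\|_Q\le a\}$ thus has Gaussian measure at least $1/2$. By symmetry, every $v\in V$ satisfies

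$$\Pr(g\in v+U)=e^{-\|v\|_2^2/2}\,\mathbb E\big[\mathbf 1_U(g)\cosh\langle v,g\rangle\big]\ge\tfrac12e^{-\|v\|_2^2/2}.$$

The $N$ sets $(4a/\tau)f_i+U$ are disjoint, and each has measure at least $\frac12\exp(-2k\kappa/\tau^2)$. □

### 3.3. Unknown Groups of Tasks

A single list serves all groups of tasks at once. In particular, it serves every level of a hierarchy that the learner has not been given.

**Theorem 1** There is an absolute constant $c_0$ with the following property. Suppose $k$ is even, $Q$ has overlap $\kappa$, and

$$n\ge c_0\,\tau^{-2k}\big(Dk\ln(2/\tau)+\ln(1/\delta)\big).\tag{2}$$

With probability at least $1-\delta$, the list satisfies $|\mathcal L|\le2\exp(2k\kappa/\tau^2)$, and the following hold simultaneously for every group of tasks $\mathcal T$ with $Q(\mathcal T)\ge w>0$ and every $C\subseteq\mathbb H$.

**a.** If $C$ is finite, then
$$\mathbb E\big[Er^P(\mathcal L)-Er^P(C)\mid P\in\mathcal T\big]\le\tau\,(|C|/w)^{1/k}.$$

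**b.** If $C$ has VC-dimension at most $d$, then for all $0<\beta\le1$,
$$\mathbb E\big[Er^P(\mathcal L)-Er^P(C)\mid P\in\mathcal T\big]\le\beta+\tau\,w^{-1/k}(30\kappa/\beta)^{d/k}.$$

**Proof** By Lemma 8 in the appendix, with probability at least $1-\delta$ we have $|\hat R-R|\le\tau^k/4$ on all of $\mathbb H\times\mathbb H$. Assume this event.

Distinct members of $\mathcal L$ satisfy $R>\tau^k/4\ge(\tau/2)^k$, so Lemma 2 bounds $|\mathcal L|$. By the stopping rule, every $h\in\mathbb H$ has a representative $f_h\in\mathcal L$ with $R(h,f_h)\le\tau^k$.

For finite $C$ and any task $P$,

$$Er^P(\mathcal L)-Er^P(C)\le\Big(\sum_{h\in C}\big(Er^P(f_h)-Er^P(h)\big)^k\Big)^{1/k}.$$

The sum is nonnegative and has expectation at most $|C|\tau^k$ under $Q$. Its expectation given $\mathcal T$ is therefore at most $|C|\tau^k/w$. Jensen's inequality gives (a).

For (b), take $C'$ from (1) at radius $\beta/\kappa$. By overlap, $Er^P(C')\le Er^P(C)+\beta$ for every task of $Q$. Apply (a) to $C'$. □

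**Theorem 2** For every even $k\ge2$,

$$m^*(k,d,\kappa,\epsilon)=O\!\left(\frac{\kappa k}{\epsilon^4}\Big(\frac{120\kappa}{\epsilon}\Big)^{2d/k}\right).$$

If the benchmark classes have at most $2^d$ members, then $k=2d$ and $m=O(\kappa d/\epsilon^4)$ suffice. In both statements, when $k=2d$ the number of sources is $D\,(2\kappa/\epsilon)^{O(d)}$.

**Proof** Apply Theorem 1(b) with

$$w=1,\qquad\beta=\delta=\epsilon/4,\qquad\tau=\frac\epsilon4\Big(\frac{120\kappa}\epsilon\Big)^{-d/k}.$$

Except with probability $\epsilon/4$, the list is within $\epsilon/2$ of the benchmark. Given the list and the target task, Hoeffding's maximal inequality bounds the expected excess error of step 3 by $\sqrt{\ln|\mathcal L|/(2m)}$. This is at most $\epsilon/4$ for some $m=O(k\kappa/(\tau^2\epsilon^2))$.

For finite benchmarks, use Theorem 1(a) with $\tau=\epsilon/4$. The number of sources follows from (2). □

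We now return to the transformation model of [5, 10], where the target $P_0$ is fixed. Let $\mathcal F$ be a group of bijections of $\mathcal X$ such that each orbit $[h]_{\mathcal F}=\{h\circ g:g\in\mathcal F\}$, $h\in\mathbb H$, is contained in $\mathbb H$. A source $P_i$ is *$\mathcal F$-related* to $P_0$ if it is the image of $P_0$ under $(x,b)\mapsto(g_i(x),b)$ for some $g_i\in\mathcal F$. In that case $Er^{P_i}(h)=Er^{P_0}(h\circ g_i)$.

**Corollary 1** Suppose $\mathcal F$ is known and its orbits have VC-dimension at most $d$. Suppose the sources have overlap $\kappa$, and an unknown set of at least $wn$ of them are $\mathcal F$-related to $P_0$. Let

$$k=2\big\lceil d\ln(120\kappa/\epsilon)+\ln(1/w)\big\rceil,\qquad\tau=\epsilon/8,$$

and let $n$ satisfy (2). With $O(\kappa k/\epsilon^4+\ln(1/\delta)/\epsilon^2)$ target examples, ERM over $\bigcup_{f\in\mathcal L}[f]_{\mathcal F}$ has error at most $Er^{P_0}(\mathbb H)+\epsilon$ with probability at least $1-2\delta$.

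**Proof** Let $\mathcal T$ be the set of related sources, and fix $h\in\mathbb H$. Every $i\in\mathcal T$ satisfies $Er^{P_i}([h]_{\mathcal F})\le Er^{P_0}(h)$.

Our choice of $k$ gives $w^{-1/k}(120\kappa/\epsilon)^{d/k}\le2$. Theorem 1(b) with $\beta=\epsilon/4$ therefore provides $i\in\mathcal T$ and $f\in\mathcal L$ with

$$Er^{P_0}(f\circ g_i)=Er^{P_i}(f)\le Er^{P_0}(h)+\epsilon/2 .$$

Since $h$ was arbitrary, the union of orbits has error at most $Er^{P_0}(\mathbb H)+\epsilon/2$. By the VC uniform convergence bound on each orbit and a union bound, ERM loses at most another $\epsilon/2$ with $O((d+\ln|\mathcal L|+\ln(1/\delta))/\epsilon^2)$ examples. □

The corollary applies to any level of the hierarchical decomposition of [10]. Not knowing which sources belong to that level costs an additive $O(\log(1/w))$ examples per source.

## 4. Optimality of the Target Complexity

We construct many environments whose source samples have exactly the same distribution, however many sources are drawn. Each contains *signal tasks*, labeled by hidden hypotheses, and *masking tasks*, which cancel what the signal tasks reveal.

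The constant hypothesis $\mathbf 1$ will be Bayes optimal on all masking tasks. The learner thus cannot offset a loss on the signal tasks by a gain elsewhere.

### 4.1. Signal and Masking Tasks

Let $\mathcal X=\{1,\dots,r\}$, let $\mathbb H=\{\pm1\}^r$, and let $\kappa$ be a positive integer. A pair $\omega,\zeta\in\mathbb R^r$ with $|\zeta_x|\le\omega_x$ defines the measure

$$M(x,b)=\frac{\omega_x+b\,\zeta_x}{2r},\qquad\text{of total mass }|M|=\frac1r\sum_x\omega_x .$$

Fix an integer $p\ge4$ and a number $0<\gamma\le1/(4p^3)$.

**Definition 5** The signal task $S_h$ has $\omega_x=1$ and $\zeta_x=\gamma h_x$. For $t\in[p^{-3},p^{-1}]$, $a\in\{0,1\}^r$ and $\xi\in\{\pm1\}^r$, the masking measure $M_t=M_t(a,\xi)$ has

$$\omega_x=1+t(\kappa-1)a_x,\qquad\zeta_x=\frac t4(1+\kappa a_x)+\Big(\gamma+\frac{t\kappa a_x}4\Big)\xi_x .$$

The corresponding masking task is $M_t/|M_t|$.

Since $4\gamma\le t\le1$, we have

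$$0\le\zeta_x\le t(1+\kappa a_x)/2\le\omega_x,\qquad 1\le\omega_x\le\kappa .$$

Hence $\mathbf 1$ is Bayes optimal on every masking task, and all the tasks have overlap $\kappa$ with respect to the uniform distribution.

Let $\nu$ be the law under which all $a_x,\xi_x$ are independent, $\Pr(a_x=1)=1/\kappa$, and $\xi_x$ is uniform. Define

$$L_{t,h}(a,\xi)=\prod_x(1+\rho_t\,a_x\xi_xh_x),\qquad\rho_t=\frac{\gamma\kappa}{\gamma+t\kappa/4}\le4\gamma p^3\le1 .$$

Let $t_0,\dots,t_k\in[p^{-3},p^{-1}]$ and $\lambda_0,\dots,\lambda_k$ be the extrapolation nodes and weights of Lemma 9. They satisfy $\sum_l|\lambda_l|\le e^{3k/p}$.

**Lemma 3** For every polynomial $q$ of degree at most $k$ in $(\omega,\zeta)$ and every $h$,

$$q(S_h)=\sum_{l=0}^k\lambda_l\,\mathbb E_\nu\big[q(M_{t_l})L_{t_l,h}\big].$$

**Proof** It suffices to show that $\mathbb E_\nu[q(M_t)L_{t,h}]$ is a polynomial in $t$ of degree at most $k$ whose value at $0$ is $q(S_h)$. By linearity and independence across points, we need only consider one factor $\varphi(\omega_x,\zeta_x)=\omega_x^i\zeta_x^j$.

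Put $\omega'=1+t(\kappa-1)$, $y=t(1+\kappa)/4$ and $z=\gamma+t\kappa/4$. Since $\rho_t/\kappa=\gamma/z$,

$$\mathbb E_\nu\big[\varphi\cdot(1+\rho_ta_x\xi_xh_x)\big]=\mathbb E_\nu\varphi+\gamma h_x\,\frac{\varphi(\omega',y+z)-\varphi(\omega',y-z)}{2z}.$$

The numerator is divisible by $z$, so the right side is a polynomial in $t$ of degree at most $i+j$. At $t=0$ it equals

$$\frac{\varphi(1,\gamma)+\varphi(1,-\gamma)}2+h_x\frac{\varphi(1,\gamma)-\varphi(1,-\gamma)}2=\varphi(1,\gamma h_x).\qquad\square$$

### 4.2. Indistinguishable Environments

Let $\mathcal V$ be the span of the functions of $(a,\xi)$ that depend on at most $k$ of the pairs $(a_x,\xi_x)$. With all norms taken under $\nu$, define

$$\|F\|_*=\sup\{\mathbb E_\nu[vF]:v\in\mathcal V,\ \|v\|_1\le1\}.$$

**Lemma 4** Every $v\in\mathcal V$ satisfies $\|v\|_2\le(18\kappa)^{k/2}\|v\|_1$. Every $F$ satisfies $\|F\|_*\le(18\kappa)^{k/p}\|F\|_p$.

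**Proof** Each possible value of $(a_x,\xi_x)$ has probability at least $1/(2\kappa)$. Hypercontractivity on product spaces [15, Section 10.3] thus gives

$$\|v\|_4\le\big(\sqrt3\,(2\kappa)^{1/4}\big)^k\|v\|_2 .$$

Combining this with $\|v\|_2\le\|v\|_1^{1/3}\|v\|_4^{2/3}$ proves the first claim. It follows that

$$\|v\|_{p/(p-1)}\le\|v\|_1^{1-2/p}\|v\|_2^{2/p}\le(18\kappa)^{k/p}\|v\|_1 ,$$

and Hölder's inequality proves the second. □

Let $\Pi$ be a distribution on $\mathbb H$, and draw $\mathbf h=(h_1,\dots,h_K)$ independently from $\Pi$. Put

$$C_{\mathbf h}=\{\mathbf 1,h_1,\dots,h_K\},\qquad F_{l,\mathbf h}=\frac1K\sum_{j=1}^KL_{t_l,h_j}-\mathbb E_{h\sim\Pi}L_{t_l,h}.$$

**Lemma 5** Suppose the following hold for some $B,\sigma>0$.

1. Every estimator of $h\sim\Pi$ from $m$ examples of $S_h$ disagrees with $h$ on an expected fraction at least $\sigma$ of $\mathcal X$.
2. With probability at least $1-\sigma/2$, the class $C_{\mathbf h}$ has VC-dimension at most $d$ and $\|F_{l,\mathbf h}\|_*\le B$ for all $l$.

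Define $\alpha$ by

$$1/\alpha=1+B\sum_l|\lambda_l|\,\mathbb E_\nu|M_{t_l}|^k .$$

Then for every $n$ and every learner with $m$ target examples, there is an environment of overlap $\kappa$ on which the learner's expected excess error is at least $\alpha\gamma\sigma/2$. The benchmark is a class $C_{\mathbf h}$ of VC-dimension at most $d$ that contains a Bayes classifier for every task.

**Proof** Call $\mathbf h$ good if it satisfies the conditions in item 2. For good $\mathbf h$, the Hahn–Banach theorem gives functions $\psi_l$ with $|\psi_l|\le B$ and

$$\mathbb E_\nu[v\psi_l]=\mathbb E_\nu[vF_{l,\mathbf h}]\quad\text{for all }v\in\mathcal V .$$

Give each task $S_{h_j}$ weight $1/K$. For each $(l,a,\xi)$, give the task $M_{t_l}/|M_{t_l}|$ the nonnegative weight

$$\nu(a,\xi)\,\big(B|\lambda_l|-\lambda_l\psi_l(a,\xi)\big)\,|M_{t_l}|^k .$$

Fix $k$ labeled examples $z_1,\dots,z_k$ and let $q(M)=\prod_iM(z_i)$. Then $q(M_{t_l})\in\mathcal V$. The weighted probability of this $k$-tuple is

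$$\frac1K\sum_jq(S_{h_j})+B\sum_l|\lambda_l|\,\mathbb E_\nu q(M_{t_l})-\sum_l\lambda_l\,\mathbb E_\nu\big[q(M_{t_l})F_{l,\mathbf h}\big].$$

By Lemma 3 this equals

$$\mathbb E_{h\sim\Pi}\,q(S_h)+B\sum_l|\lambda_l|\,\mathbb E_\nu q(M_{t_l}),$$

which does not depend on $\mathbf h$. Summing over all $k$-tuples shows that the total weight is $1/\alpha$. After normalization we obtain environments $Q_{\mathbf h}$ that all induce the same law on the source data.

We may therefore regard the source data as internal randomness of the learner. For every $h\in\mathbb H$, let $e(h)\in[0,1]$ be the expected fraction of points on which the learner disagrees with $h$ when the target is $S_h$.

By item 1, $\frac1K\sum_je(h_j)$ has mean at least $\sigma$. The tuples that are not good contribute at most $\sigma/2$ to this mean. So some good $\mathbf h$ has $\frac1K\sum_je(h_j)\ge\sigma/2$.

Under $Q_{\mathbf h}$ the signal tasks have total probability $\alpha$, and the expected excess error on $S_{h_j}$ is $\gamma e(h_j)$. On the masking tasks the excess error is nonnegative. □

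### 4.3. Lower Bounds

**Theorem 3** There is an absolute constant $c>0$ with the following property. For positive integers $k,d,\kappa$, put $A=(1+k/d)\ln(2\kappa)$. If $\epsilon\le cA^{-5}$, then

$$m^*(k,d,\kappa,\epsilon)\ge\frac c{A^9}\cdot\frac{\kappa d}{\epsilon^4}.$$

This holds even if the benchmark has at most $2^d$ members and contains a Bayes classifier for every task.

**Proof** Let $\Pi$ be uniform, and set

$$K=2^d-1,\quad p=\lceil100A\rceil,\quad\gamma=50\sqrt p\,\epsilon,\quad s=\Big\lfloor\frac d{80p^7\gamma^2}\Big\rfloor,\quad r=\kappa s .$$

For small enough $c$ we have $\gamma\le1/(4p^4)$. Consequently $p\rho_t\le1$, $s\ge d$ and $s\ge d/(160p^7\gamma^2)$. We also have

$$k/p\le\frac d{100\ln(2\kappa)}\le s .$$

Since $|C_{\mathbf h}|\le2^d$, its VC-dimension is at most $d$.

We first verify item 2 of Lemma 5 with $\sigma=1/4$. For every $h$,

$$\mathbb E_\nu L_{t,h}^p\le\Big(1+\frac{\cosh(p\rho_t)-1}\kappa\Big)^r\le\exp(sp^2\rho_t^2).$$

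Hence $\|L_{t,h}\|_p\le\exp(16sp^7\gamma^2)\le e^{d/5}$.

For i.i.d. variables $Y_j$, symmetrization and Khintchine's inequality give

$$\Big\|\frac1K\sum_j(Y_j-\mathbb EY_j)\Big\|_p\le2\sqrt{p/K}\,\|Y_1\|_p .$$

Applying this for each fixed $(a,\xi)$ and integrating the $p$-th powers, we get

$$\big(\mathbb E_{\mathbf h}\|F_{l,\mathbf h}\|_p^p\big)^{1/p}\le2\sqrt{p/K}\,e^{d/5}.$$

Now apply Markov's inequality and a union bound over the $k+1$ nodes, noting that $(8(k+1))^{1/p}\le2e^{k/p}$. By Lemma 4, with probability at least $7/8$ every $l$ satisfies

$$\|F_{l,\mathbf h}\|_*\le B:=4\sqrt{p/K}\,(18e\kappa)^{k/p}e^{d/5}.$$

Next we bound $\alpha$. We have $|M_t|\le\exp(t\sum_xa_x/s)$ and $kt\le k/p\le s$. Therefore

$$\mathbb E_\nu|M_t|^k\le\exp\big(s(e^{kt/s}-1)\big)\le e^{2k/p}.$$

Using $K\ge2^{d-1}$ and $\ln(18e^6\kappa)\le13\ln(2\kappa)$, we obtain

$$\frac1\alpha\le1+4\sqrt{2p}\;2^{-d/2}(18e^6\kappa)^{k/p}e^{d/5}\le1+4\sqrt{2p}\;2^{-d/2}e^{0.33d}\le6\sqrt p .$$

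Finally we verify item 1 for $m\le r/(6\gamma^2)$. If $h$ and $h'$ differ at one point, the Kullback–Leibler divergence between $m$ examples of $S_h$ and of $S_{h'}$ is

$$\frac{m\gamma}r\ln\frac{1+\gamma}{1-\gamma}\le\frac{3m\gamma^2}r\le\frac12 .$$

By Pinsker's inequality their total variation distance is at most $1/2$. Every estimator thus errs at each point with probability at least $1/4$.

Lemma 5 gives excess error at least $\gamma/(48\sqrt p)>\epsilon$. Hence

$$m^*>\frac r{6\gamma^2}\ge\frac{\kappa d}{960\,p^7\gamma^4}=\frac{\kappa d}{960\cdot50^4\,p^9\epsilon^4}.\qquad\square$$

Theorems 2 and 3 together give the last row of the table in Section 1, and the bound $\Theta(d/\epsilon^4)$ for finite benchmarks. The same construction shows what happens when $k$ is much smaller than $d$.

**Theorem 4** For $k\ge2$ and $d\ge3$ there is $c_{k,d}>0$ such that, for all sufficiently small $\epsilon$,

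$$m^*(k,d,1,\epsilon)\ge c_{k,d}\,\epsilon^{-(d-2)/k}.$$

**Proof** Take $\kappa=1$, $p=4$, $\gamma=1/256$ and $B=1$. Then $1/\alpha\le1+e^k$. Put $u=2048(1+e^k)\epsilon$, and assume $u\le1/2$.

Under $\Pi$, let each $h_x$ equal $-1$ independently with probability $u$. Let $K=\lfloor u^{-(d-2)}\rfloor$, and let $r$ be the largest integer with

$$32k(k+1)\,18^k(r+1)^k\le K .$$

For small $\epsilon$, $r$ is of order $\epsilon^{-(d-2)/k}$, and $r\le u^{-(d-2)/2}$.

Suppose $m\le r/2$. Each point is absent from the target sample with probability at least $1/2$, so item 1 holds with $\sigma=u/2$.

The Fourier coefficient of $L_{t,h}$ at $I\subseteq\mathcal X$ is $\rho_t^{|I|}\prod_{x\in I}h_x$. Its variance under $\Pi$ is at most $4|I|u$. The projection of $F_{l,\mathbf h}$ on $\mathcal V$ therefore has expected squared $L_2$ norm at most $4ku(r+1)^k/K$. By the first claim of Lemma 4, Markov's inequality and a union bound,

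$$\Pr\big(\exists l:\|F_{l,\mathbf h}\|_*>1\big)\le u/8 .$$

If $C_{\mathbf h}$ shatters a set of $d+1$ points, then each of its $\binom{d+1}2$ subsets of size $d-1$ is labeled entirely $-1$ by a different $h_j$. The probability that this happens for some set is at most

$$r^{d+1}(Ku^{d-1})^{\binom{d+1}2}\le(ru^{d/2})^{d+1}\le u^{d+1}\le u/8 .$$

So item 2 holds. Lemma 5 gives excess error at least $\alpha\gamma u/4\ge2\epsilon$, and hence $m^*>r/2$. □

## 5. Commuting Transformations

In Section 4 the tasks share a small class of Bayes classifiers, but their noise patterns differ. In this section the whole distributions are related by a commutative group, such as the shifts of a torus. The dependence on $\epsilon$ then returns to $\epsilon^{-2}$, up to logarithms.

Let $\mathcal F$ be a commutative group as in Section 3.3, with all orbits of VC-dimension at most $d$. Call a task *invariant* if every $g\in\mathcal F$ preserves its input distribution.

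### 5.1. Fourier Description of an Orbit

For an invariant task $P$ and $h\in\mathbb H$, define on $\mathcal F$

$$\phi^P_h(g)=\mathbb E_P[b\,h(g(x))],\qquad\psi^P_h(g)=\mathbb E_P[h(x)h(g(x))].$$

Invariance gives $1-\psi_h^P(g'g^{-1})=2P_{\mathcal X}(h\circ g'\ne h\circ g)$, and

$$|\phi_h^P(sg)-\phi_h^P(g)|\le1-\psi_h^P(s).\tag{3}$$

The same bound holds with $\psi_h^P$ on the left. By (1), the translates of either function are totally bounded in the uniform norm. Both functions therefore extend continuously to the Bohr compactification $G$, a compact commutative group in which $\mathcal F$ is dense [17]. Inequality (3) extends to $G$ by continuity.

Integrals, convolutions and Fourier coefficients below refer to the Haar probability measure of $G$.

Fix $0<\beta\le1$ and put $N=(60/\beta)^d$. The set

$$S=\{s\in G:\psi_h^P(s)\ge1-\beta\}$$

is closed and symmetric. By (1), at most $N$ of its translates cover $\mathcal F$, and hence cover $G$. Its measure is thus at least $1/N$. Let $\mu$ be the uniform probability density on $S$. Then $\hat\mu$ is real, and Parseval's identity gives

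$$\sum_\chi\hat\mu(\chi)^2\le N.\tag{4}$$

A set $\Lambda$ of characters is *dissociated* if $\prod_{\lambda\in\Lambda}\lambda^{e_\lambda}=1$ with $e_\lambda\in\{0,\pm1\}$ forces every $e_\lambda=0$. The next lemma is the case of Chang's lemma [6] that we need.

**Lemma 6** A dissociated set $\Lambda\subseteq\{\chi:|\hat\mu(\chi)|\ge1/2\}$ has at most $16\ln N$ members.

**Proof** By dissociation, the positive function

$$\prod_{\lambda\in\Lambda}\big(1+\tfrac14\operatorname{sign}(\hat\mu(\lambda))\operatorname{Re}\lambda\big)$$

has integral 1. Its mean under $\mu$ is therefore at most $N$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/4$, the mean of its logarithm under $\mu$ is at least $|\Lambda|(1/8-1/16)$. Jensen's inequality completes the proof. □

**Lemma 7** For an invariant task $P$ and $\theta>0$, at most $4/\theta^2$ characters $\chi$ admit some $r_\chi\in\mathbb H$ with $|\hat\phi^P_{r_\chi}(\chi)|\ge\theta/2$.

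**Proof** In $L_2(P_{\mathcal X})$ we have $\|h\circ g'-h\circ g\|_2^2=2-2\psi^P_h(g'g^{-1})$. So the map $g\mapsto h\circ g$ extends continuously to $G$. Let

$$v_\chi=\int\overline{\chi(g)}\,(r_\chi\circ g)\,dg .$$

Then $\|v_\chi\|_2\le1$ and $v_\chi\circ s=\chi(s)v_\chi$ for $s\in\mathcal F$. Composition with $s$ is unitary, so these vectors are orthogonal for distinct characters. The function $\mathbb E_P[b\mid x]$ has norm at most 1, and its inner product with each $v_\chi$ has modulus at least $\theta/2$. Bessel's inequality gives the bound. □

### 5.2. A Shorter List

**Theorem 5** Let $\mathcal F$ be a known commutative group whose orbits in $\mathbb H$ have VC-dimension at most $d$. Suppose $P_0$ is invariant and every source is $\mathcal F$-related to $P_0$. Put $E=d\ln(2d/\epsilon)$. There is a learner with

$$k=O(E),\qquad n=e^{O(E^2)}\big(D+\ln(1/\delta)\big),\qquad m=O\!\left(\frac{E^2+\ln(1/\delta)}{\epsilon^2}\right)$$

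whose error is at most $Er^{P_0}(\mathbb H)+2\epsilon$ with probability at least $1-2\delta$.

**Proof** It suffices to construct from the sources, with probability $1-\delta$, a list of $e^{O(E^2)}$ hypotheses containing one of error at most $Er^{P_0}(\mathbb H)+\epsilon$. ERM on the target sample then finishes the proof.

*Parameters.* Choose an integer $3\le j=O(E)$ such that $\beta=\epsilon/(18j)$ and $N=(60/\beta)^d$ satisfy $2^{3-j}N\le\epsilon/6$. Set

$$\theta=\frac\epsilon{18N},\qquad l=\lceil16\ln N\rceil,\qquad k=l+1,\qquad\iota=(\theta/4)^{l+2}.$$

Both $l$ and $\ln(1/\theta)$ are $O(E)$.

*Compatible tasks.* For all choices of hypotheses in $\mathbb H$ and all $1\le q\le k$, consider the statistics

$$\frac1n\sum_{i=1}^nh(x_{i1})h'(x_{i1}),\qquad\frac1n\sum_{i=1}^n\prod_{t=1}^qb_{it}h_t(x_{it}).$$

Call an invariant task $P$ *compatible* if, for some $n$ tasks that are $\mathcal F$-related to $P$, every observed statistic is within $\iota$ of its expectation under those tasks. By Lemma 8 and a union bound over the $k+1$ kinds of statistic, $P_0$ is compatible with probability at least $1-\delta$. Assume this event.

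Let $P$ and $P'$ be compatible, with transformations $g_i$ and $g_i'$. The first statistic gives $|\psi_h^P-\psi_h^{P'}|\le2\iota$. Applying the second to the hypotheses $h_t\circ s_t$ gives, for all $s_1,\dots,s_q$,

$$\Big|\frac1n\sum_i\prod_t\phi^P_{h_t}(s_tg_i)-\frac1n\sum_i\prod_t\phi^{P'}_{h_t}(s_tg_i')\Big|\le2\iota .$$

Take the Fourier coefficient in $(s_1,\dots,s_q)$ at $(\chi_1,\dots,\chi_q)$. When $\chi_1\cdots\chi_q=1$ the unknown transformations cancel, and we obtain

$$\Big|\prod_t\hat\phi^P_{h_t}(\chi_t)-\prod_t\hat\phi^{P'}_{h_t}(\chi_t)\Big|\le2\iota.\tag{5}$$

In particular, $|\hat\phi^P_h(\chi)|^2$ and $|\hat\phi^{P'}_h(\chi)|^2$ differ by at most $2\iota\le\theta^2/8$.

*The list.* Fix one compatible task. Let $\Sigma$ be its set of characters from Lemma 7, with hypotheses $r_\chi$. For every compatible $P$ and $\chi\in\Sigma$, put $c_\chi^P=\hat\phi^P_{r_\chi}(\chi)$. Then $\theta/4\le|c^P_\chi|\le1$. Partition the unit disc into $O(l^2/\theta^4)$ cells of diameter at most $\theta^2/(4l)$.

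For every compatible $P$, choose $h_P$ with $Er^P(h_P)\le Er^P(\mathbb H)+\epsilon/4$. Let $\mu_P$ be the density defined in Section 5.1 for the pair $(P,h_P)$. Choose a maximal dissociated subset $\Lambda_P$ of

$$\Gamma_P=\{\chi:\ |\hat\mu_P(\chi)|\ge1/2,\ \ |\hat\phi^P_{h_P}(\chi)|\ge\theta\}.$$

Then $\Lambda_P\subseteq\Sigma$, and $|\Lambda_P|\le l$ by Lemma 6.

The *type* of $P$ consists of $\Lambda_P$ and the cells containing $c_\lambda^P$ for $\lambda\in\Lambda_P$. There are $e^{O(E^2)}$ types. For each type that occurs, choose one compatible $P$ and put $h_P$ in the list.

*Tasks of the same type.* Let $P$ and $P'$ have the same type. Write $h=h_P$, $\mu=\mu_P$ and $u=\phi^P_h-\phi_h^{P'}$. We claim that

$$|\hat u(\chi)|\le3\theta\quad\text{whenever }|\hat\mu(\chi)|\ge1/2.\tag{6}$$

If $|\hat\phi^P_h(\chi)|<\theta$, then $|\hat\phi^{P'}_h(\chi)|\le2\theta$, and (6) follows.

Otherwise $\chi\in\Gamma_P$. By maximality of $\Lambda_P$, there are $e_\lambda\in\{0,\pm1\}$ with $\chi\prod_{\lambda\in\Lambda_P}\lambda^{e_\lambda}=1$. Put

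$$Z=\prod_{e_\lambda=1}c_\lambda^P\prod_{e_\lambda=-1}\overline{c_\lambda^P},$$

and define $Z'$ in the same way from $P'$. Then $|Z'|\ge(\theta/4)^l$. Because the types agree,

$$|Z/Z'-1|\le(1+\theta/l)^l-1\le2\theta .$$

Inequality (5), with at most $l+1=k$ factors, gives $|\hat\phi_h^P(\chi)Z-\hat\phi_h^{P'}(\chi)Z'|\le2\iota$. Dividing by $Z'$ yields

$$|\hat u(\chi)|\le2\theta+2\iota(4/\theta)^l\le3\theta ,$$

which proves (6).

By (3), translation by a point in the support of $\mu$ changes $u$ by at most $2\beta+2\iota\le3\beta$. Convolving $j$ times with $\mu$, and using (4), (6) and $|\hat u|\le2$, we get

$$\|u\|_\infty\le3j\beta+\sum_\chi|\hat u(\chi)|\,|\hat\mu(\chi)|^j\le3j\beta+3\theta N+2^{3-j}N\le\epsilon/2 .$$

Evaluating at the identity gives $|Er^P(h_P)-Er^{P'}(h_P)|\le\epsilon/4$. By symmetry the same holds for $h_{P'}$.

Finally, let $P'$ be the chosen representative of the type of $P_0$. Then

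$$Er^{P_0}(h_{P'})\le Er^{P'}(h_{P'})+\frac\epsilon4\le Er^{P'}(h_{P_0})+\frac\epsilon2\le Er^{P_0}(h_{P_0})+\frac{3\epsilon}4\le Er^{P_0}(\mathbb H)+\epsilon.\qquad\square$$

We do not know whether commutativity can be dropped in Theorem 5. For general groups our guarantee is Corollary 1, and the lower bounds of Section 4 do not apply to exactly related tasks.

## 6. Appendix

### 6.1. Uniform Estimation from Small Tasks

**Lemma 8** Consider $n$ independent blocks of $k$ labeled examples. Let $\Phi\in[-1,1]$ be a fixed function of the labels in a block and of the values of $j$ hypotheses from $\mathbb H$ on its inputs. There is an absolute constant $c_1$ such that, if $0<\iota\le1$ and

$$n\ge c_1\,\iota^{-2}\big(jD\ln(2jk/\iota)+\ln(1/\delta)\big),$$

then with probability at least $1-\delta$ the average of $\Phi$ over the blocks is within $\iota$ of its expectation, for all choices of the hypotheses.

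**Proof** By Sauer's lemma, the vector of the $n$ values of $\Phi$ has at most $(enk/D)^{jD}$ possibilities on any sample. Symmetrization, which does not require identically distributed blocks, and Massart's lemma bound the expected largest deviation by

$$2\sqrt{2\big(jD\ln(enk/D)+\ln2\big)/n}.$$

By McDiarmid's inequality, the largest deviation exceeds its mean by more than $\sqrt{2\ln(1/\delta)/n}$ with probability at most $\delta$. For large enough $c_1$, the two terms sum to at most $\iota$. □

### 6.2. Polynomial Extrapolation

**Lemma 9** For $k\ge1$ and $p\ge2$ there are $t_0,\dots,t_k\in[p^{-3},p^{-1}]$ and real $\lambda_0,\dots,\lambda_k$ such that $\sum_l|\lambda_l|\le e^{3k/p}$ and

$$q(0)=\sum_l\lambda_lq(t_l)$$

for every polynomial $q$ of degree at most $k$.

**Proof** Map the $k+1$ extremal points of the Chebyshev polynomial $T_k$ affinely from $[-1,1]$ to $[p^{-3},p^{-1}]$, and call the images $t_l$. Let $\lambda_l$ be the value at $0$ of the corresponding Lagrange basis polynomial.

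Since $0$ lies outside the interval, the signs of the $\lambda_l$ alternate. So do the values $\pm1$ of the rescaled $T_k$ at the nodes. Hence

$$\sum_l|\lambda_l|=T_k\Big(\frac{1+p^{-2}}{1-p^{-2}}\Big)\le\Big(\frac{1+1/p}{1-1/p}\Big)^k\le e^{3k/p}.\qquad\square$$
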